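\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\begin{document}
\title{A Polynomial-Time Geiringer-like Theorem for POMDPs:\\
Recombination Mixes Everything Except the Order\\ Within Unshared Stretches of Rollouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geiringer-like theorems for Monte-Carlo tree search describe a population of rollouts after infinitely many non-homologous crossovers. They do not say how much of this limit can be observed in a feasible run, and the underlying Markov chain can mix exponentially slowly. We locate the slow part of the chain. Call a stretch of a rollout private if no other rollout visits its similarity classes. For every population and every set cover, the joint distribution of all the rollouts, with only the order inside private stretches forgotten, reaches equilibrium in total variation in time polynomial in the number of states. We deduce that if a population is inflated by any factor $m\ge2$, then the frequencies of all Holland-Poli schemata reach their limits simultaneously in polynomial time, whatever the heights of the rollouts. Both statements are sharp in the following sense: the order inside a private stretch can persist for exponentially long, and without inflation the frequency of a schema with two states can need exponential time.
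\end{abstract}

\section{Introduction}
Monte-Carlo tree search evaluates an action by averaging the payoffs of simulated plays, called rollouts. When two rollouts pass through similar states, exchanging their continuations produces two new plausible plays without further simulation. Mitavskiy, Rowe and Cannings \cite{MRC} computed the long-run frequencies of schemata under repeated exchanges of this kind, in the spirit of Geiringer's theorem \cite{Geiringer}. Mitavskiy and He \cite{MH} extended the result to similarities given by an arbitrary set cover. In both papers the population is inflated by making $m$ copies of every rollout, time is sent to infinity, and then $m$ is sent to infinity. Neither gives a rate of convergence.

There is a real obstacle to obtaining one. A crossover needs two different rollouts. A single rollout can come to own a whole region of the state space, and it may take exponentially long for a second rollout to enter that region. This happens even for $m=2$. A general polynomial bound therefore cannot be derived from the mixing time of the chain.

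We prove that the effect of this obstacle is confined to the order of the states inside such regions. Everything else reaches its joint equilibrium distribution in polynomial time, with no assumption on the population (theorem~\ref{SkeletonThm}). This includes the heights, the transition counts and the terminal labels of all the rollouts, and the exact position of every state whose class occurs in two rollouts. We then show that one extra copy of each rollout is enough to make every schema frequency converge in polynomial time (theorem~\ref{SchemaThm}). Thus the limit in time in the theorems of \cite{MRC,MH} is attained in polynomial time for every population and every $m\geq2$. For $m=1$ this is false (proposition~\ref{SharpProp}).

\section{Mathematical Framework and Notation}
\subsection{Set Covers, Rollouts and Recombination Operators}
We use the model of \cite{MH}. A \emph{rollout} is a sequence $(\alpha,\vec s_1,\ldots,\vec s_k,f)$ consisting of an action, $k\ge1$ states and a terminal label. Its \emph{height} is $k$. A \emph{population} $P$ is a sequence of $b$ rollouts in which all states and all terminal labels are formally distinct. We write $S$ for the set of states occurring in $P$, and $N=|S|\ge2$.

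Let $\mathcal C$ be a set cover of $S$. Two states are \emph{similar} if some member of $\mathcal C$ contains both. The equivalence classes of the transitive closure of similarity are called \emph{classes}. Every member of $\mathcal C$ lies inside one class.

\begin{defn}
Let $\vec u\neq\vec v$ be similar states. The \emph{one-point crossover} $\chi_{\vec u,\vec v}$ exchanges the suffixes that begin at $\vec u$ and at $\vec v$ if these states lie in different rollouts, and does nothing otherwise. The \emph{swap} $\nu_{\vec u,\vec v}$ exchanges the two states and leaves everything else in place. We write $[P]$ for the set of populations reachable from $P$ by these operators.
\end{defn}

\begin{defn}
The \emph{inflation} $P_m$ consists of $m$ formally distinct copies of each rollout of $P$, with each member of $\mathcal C$ replaced by the set of all copies of its states. A population is \emph{doubled} if every ordered pair of classes that occurs consecutively does so at least twice, every class that begins a rollout begins at least two, and every class that ends a rollout ends at least two.
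\end{defn}
For every $P$ and every $m\ge2$ the population $P_m$ is doubled. When we discuss $P_m$, the letter $N$ counts the states of $P_m$.

\subsection{The Skeleton of a Population}
\begin{defn}
A class is \emph{shared} in a population if it occurs in at least two rollouts, and \emph{private} otherwise. A \emph{private stretch} is a maximal run of consecutive states of a rollout that all lie in private classes. The \emph{skeleton} of the population is obtained by replacing each private stretch with two pieces of unordered data: the set of its states, and the multiset of transitions between classes made on entering it, inside it and on leaving it.
\end{defn}
If every class is shared, the skeleton is the population itself.

\begin{ex}
Writing only the class of each state, consider
$$(\alpha,1,2,3,2,4,2,1,2,1,f_1),\qquad(\beta,1,f_2).$$
Only class $1$ is shared, and the private stretches are $2,3,2,4,2$ and $2$. Reordering the first of them as $2,4,2,3,2$ does not change the skeleton. A crossover at the second visit of the first rollout to class $1$ gives
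$$(\alpha,1,2,3,2,4,2,1,f_2),\qquad(\beta,1,2,1,f_1).$$
Class $2$ is now shared, and the order of $3$ and $4$ has become part of the skeleton. Thus the information that the skeleton forgets can affect its future.
\end{ex}

\section{Geiringer-like Theorems in Polynomial Time}
\subsection{The Main Idea and Its Relation to Earlier Work}
For homologous recombination, rates of convergence were obtained by Rabani, Rabinovich and Sinclair \cite{RRS} and, more recently, by Caputo and Parisi \cite{CP}. There every individual carries every locus, so nothing is ever private.

In the non-homologous case a population is a decomposition of a directed multigraph into trails, a close relative of an Eulerian tour. Tours can be counted by the BEST theorem \cite{BEST} and sampled directly \cite{KMUW}. The closest result on local dynamics is due to Anari \cite{Anari}; see also Gao \cite{Gao}. On graphs of in- and out-degree two, Anari proves rapid mixing of a flip-repair walk, which splits a tour into two circuits and joins them again elsewhere. We borrow from that work the use of configurations with one extra cycle as intermediate objects. A flip-repair move can rearrange a single trail without the help of another, which is exactly what crossover cannot do. Our proofs use no theorem from these papers.

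Our argument reveals a random population one transition at a time, as in the martingale method of Lu and Yau \cite{LuYau}. At each step a number $p$ measures how accessible the current class is to the other rollouts. Changing the current transition by crossovers costs about $1/p$, which may be exponentially large. We show that the influence of this transition on the skeleton is at most about $p$. The two factors cancel in every term of the martingale decomposition.

\subsection{The Recombination Chain and Schemata}
\begin{defn}
The \emph{recombination chain} $X_0,X_1,\ldots$ starts at $X_0=P$. At each step it stays put with probability $1/2$, and otherwise applies an operator chosen uniformly from all the $\chi_{\vec u,\vec v}$ and $\nu_{\vec u,\vec v}$.
\end{defn}
There are at most $N^2$ operators, and we ignore the trivial case in which there are none. Each is an involution, so the chain converges to the uniform distribution on $[P]$. This is the finite population Geiringer theorem \cite{MR,MH}.

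\begin{defn}
A \emph{Holland-Poli schema} is a sequence $h=(\alpha,O_1,\ldots,O_k,x)$, where $O_i\in\mathcal C$ and $x$ is either $\#$ or a set of terminal labels. A rollout \emph{fits} $h$ if its action is $\alpha$, its $i$th state lies in $O_i$ for $1\le i\le k$ and, unless $x=\#$, its next entry is a label in $x$. We write $\Phi(P,h,t)$ for the fraction of the $bt$ rollouts in $X_1,\ldots,X_t$ that fit $h$, and $\Phi(P,h,\infty)$ for its almost sure limit.
\end{defn}
Allowing a set of labels covers both a single label and all the copies of a label in an inflated population.

\subsection{The Statement of the Theorems}
Throughout, $0<\epsilon,\eta\le1/2$, and $c$ denotes an absolute constant, which we have not tried to optimize.

\begin{thm}[The skeleton mixes in polynomial time]\label{SkeletonThm}
Let $P$ be any population and $\mathcal C$ any set cover, and let $X_\infty$ be uniform on $[P]$.
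\begin{enumerate}
\item[(a)] If $t\ge(N/\epsilon)^c$, the distributions of the skeletons of $X_t$ and $X_\infty$ are within total variation distance $\epsilon$.
\item[(b)] If $g$ is any function of the skeleton with values in $[0,1]$ and $t\ge(N/\epsilon)^c\log(1/\eta)$, then
$$\Pr\Big(\Big|\frac1t\sum_{i=1}^tg(X_i)-\mathbb E\,g(X_\infty)\Big|>\epsilon\Big)\le\eta.$$
\end{enumerate}
\end{thm}

\begin{rem}
The theorem covers every evaluation of actions that is computed from the terminal labels and the transition counts of the rollouts. Examples are discounted terminal payoffs, the probability that an accumulated cost exceeds a threshold, and the joint distribution of the sample medians of all the actions. No linearity is required. For the statistical role of averaging over rearranged trajectories, see \cite{GO}.
\end{rem}

\begin{thm}[Geiringer-like theorem in polynomial time]\label{SchemaThm}
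Let $P$ be a doubled population, for instance any inflation by a factor $m\ge2$, and let $\mathcal C$ be any set cover. If $t\ge(N/\epsilon)^c\log(1/\eta)$, then
$$\Pr\Big(\sup_h|\Phi(P,h,t)-\Phi(P,h,\infty)|>\epsilon\Big)\le\eta,$$
where the supremum is over all Holland-Poli schemata of all lengths.
\end{thm}

The next statement shows that doubling cannot be dropped from theorem~\ref{SchemaThm}. It also shows that the skeleton cannot be replaced by the whole population in theorem~\ref{SkeletonThm}, even after doubling. By the mixing time we mean the time needed to come within total variation distance $1/4$ of equilibrium from the worst initial state.

\begin{prop}\label{SharpProp}
\begin{enumerate}
\item[(a)] For every $H\ge2$ there are a population $P$ with two rollouts and $3H$ states and a schema $h=(\beta,O,O,\#)$ with the following properties. The limit $\Phi(P,h,\infty)$ is $1/4$, but with probability at least $1/2$ we have $\Phi(P,h,t)=1/2$ for all $t\le2^{H-2}$.
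\item[(b)] Let $m\ge2$ and $\lambda=(m+1)/(m-1)$. If the rollouts of $P$ have height at most $\ell$, the mixing time on $[P_m]$ is at most $(N\lambda^{\ell})^c$. For every even $\ell\ge4$ there is such a $P$, with one rollout, for which it is at least $\lambda^{\ell/2-1}/(8m)$.
\end{enumerate}
\end{prop}

\subsection{Populations as Wirings of a Network}
\begin{defn}
A \emph{network} is a directed multigraph, with loops allowed and parallel edges distinguishable. Its vertices are a start vertex with no incoming edges, an end vertex with no outgoing edges, and \emph{classes}. Each class $v$ has $d_v\ge1$ incoming and $d_v$ outgoing edges. Edges leaving the start are \emph{sources} and edges entering the end are \emph{sinks}. An edge may be both.

A \emph{wiring} matches the incoming edges of every class bijectively with its outgoing edges. A matched pair $x\to y$ is a \emph{link}. The links arrange the edges into \emph{paths}, each running from a source to a sink, and \emph{cycles}. A path or cycle \emph{visits} the classes at which it has links, possibly more than once. We write $\Omega$ for the set of wirings without cycles, and consider only networks with $\Omega\ne\emptyset$.
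\end{defn}

If $a=\{x,y\}$ is a pair of edges leaving the same class, the \emph{switch} $\sigma^a$ of a wiring $\sigma$ exchanges the predecessors of $x$ and $y$. For $\sigma\in\Omega$ we have $\sigma^a\in\Omega$ exactly when $x$ and $y$ lie on different paths. We then call $\{\sigma,\sigma^a\}$ a \emph{crossover pair}. For $f:\Omega\to\mathbb R$ let $\bar f$ be the mean of $f$, and put
$$D(f)=\sum_{\text{crossover pairs }\{\sigma,\sigma'\}}|f(\sigma)-f(\sigma')|.$$
For a source or sink $s$, let $D^s(f)$ be the part of this sum coming from crossovers in which the path of $s$ takes part. Sums written without a range run over the whole domain of the summand.

A class is shared in $\sigma$ if two paths visit it. We write $\kappa(v)$ for the probability that $v$ is shared in a uniform element of $\Omega$. The \emph{skeleton of a wiring} is obtained by cutting each path at all its links at shared classes and recording, in order, the edge sets of the pieces.

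The network of the population $P$ has one edge for each pair of consecutive entries of a rollout. Its sources carry the actions and its sinks carry the terminal labels. It has $n=N+b\le2N$ edges, and every auxiliary network below has at most $n$ edges. We write $A\lesssim B$ if $A\le n^{c}B$ for an absolute constant $c$.

Let $\Theta$ be the set of bijections $\theta$ from the non-source edges to $S$ that assign to each edge a state of the class it leaves, and let $\Xi=\Omega\times\Theta$. A pair $(\sigma,\theta)\in\Xi$ determines a population: a path $s,x_1,\ldots,x_k$ gives the rollout with the action of $s$, the states $\theta(x_1),\ldots,\theta(x_k)$ and the label of $x_k$. The skeleton of this population is determined by $\theta$ and the skeleton of $\sigma$.

The operators lift to involutions of $\Xi$. The swap $\nu_{\vec u,\vec v}$ exchanges two values of $\theta$. The crossover $\chi_{\vec u,\vec v}$ switches the edges $\theta^{-1}(\vec u)$ and $\theta^{-1}(\vec v)$ if they lie on different paths. So the recombination chain is the image of a symmetric chain on $\Xi$, which we also denote by $X_t$. We do not assume that this chain is irreducible.

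For $F:\Xi\to\mathbb R$ put
$$\widehat D(F)=\sum_T\sum_{\xi\in\Xi}|F(\xi)-F(T\xi)|,$$
where $T$ runs over the operators, and let $\widetilde F(\sigma)$ be the mean of $F(\sigma,\cdot)$. We claim that
\begin{equation}\label{LiftEq}
\sum_\theta D(F(\cdot,\theta))\lesssim\widehat D(F),\qquad
\sum_{\sigma,\theta}|F(\sigma,\theta)-\widetilde F(\sigma)|\lesssim\widehat D(F).
\end{equation}
Let $\vec u$ and $\vec v$ be dissimilar states of one class. Join them by a shortest chain of similar states, and let $\vec w$ be the last state before $\vec v$. Exchanging $\vec u$ with $\vec v$, or with $\vec w$, is a product of at most $2N-1$ swaps. The crossover at $\vec u,\vec v$ is the conjugate of $\chi_{\vec w,\vec v}$ by the exchange of $\vec u$ and $\vec w$. Hence every crossover within a class, and every class-preserving permutation of $S$, is a product of $O(N^2)$ operators. As the operators are bijections, \eqref{LiftEq} follows from the triangle inequality.

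\begin{defn}
A function $g:\Xi\to[0,1]$ is \emph{$(\epsilon,L)$-controlled} if for all $F\ge0$,
$$\Big|\sum F\,(g-\bar g)\Big|\le\epsilon\sum F+L\,\widehat D(F).$$
\end{defn}

Such an inequality bounds time averages without any spectral gap. The argument is standard (compare \cite{Gillman,GLWY}), and we include it for completeness.

\begin{lem}\label{AverageLem}
If $g$ is $(\epsilon,L)$-controlled, then from every initial state
$$\Pr\Big(\Big|\frac1t\sum_{i=1}^tg(X_i)-\bar g\Big|\ge2\epsilon\Big)\le2\,N!\,\exp\Big(-\frac{t\epsilon^2}{4+16N^4L^2}\Big).$$
\end{lem}
\begin{proof}
We use norms and expectations for the uniform distribution on $\Xi$. The transition matrix $M$ is symmetric and positive semidefinite. Put $\mathcal E(w)=\langle w,(I-M)w\rangle$, $L'=4N^2L$ and $\phi=\pm(g-\bar g)$. By the Cauchy-Schwarz inequality, $\widehat D(w^2)/|\Xi|\le4N^2\|w\|\,\mathcal E(w)^{1/2}$. Therefore
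$$\mathbb E[w^2\phi]\le\epsilon\|w\|^2+L'\|w\|\,\mathcal E(w)^{1/2}.$$
Let $0<\zeta\le1$ and $Q=M^{1/2}e^{\zeta\phi}M^{1/2}$. If $\|u\|=1$ and $w=M^{1/2}u$, then $\|w\|^2=1-\mathcal E(u)$ and $\mathcal E(w)\le\mathcal E(u)$. Since $e^{\zeta\phi}\le1+\zeta\phi+\zeta^2$,
$$\langle u,Qu\rangle\le1-\mathcal E(u)+\zeta\epsilon+\zeta L'\mathcal E(u)^{1/2}+\zeta^2\le1+\zeta\epsilon+\zeta^2(1+L'^2/4).$$
From an initial state $\xi$, the expectation of $\exp(\zeta\sum_{i=1}^t\phi(X_i))$ equals $(M^{1/2}Q^tM^{1/2}\mathbf 1)(\xi)$. This is at most $|\Xi|^{1/2}\|Q\|^t\le N!\,\|Q\|^t$. Apply Markov's inequality with $\zeta=2\epsilon/(4+L'^2)$.
\end{proof}

\subsection{Three Lemmas on Wirings}
Consider the random walk that starts with an edge $x$, leaves each class along a uniformly random outgoing edge, and stops at a sink. Let $K(x,z)$ be the expected number of occurrences of the edge $z$ in this walk, counting the initial edge.

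\begin{lem}\label{WalkLem}
\begin{enumerate}
\item[(a)] For every edge $x$ we have $\sum_zK(x,z)\le n^2$.
\item[(b)] Let $s$ be a source or a sink, and let $Y$ be the indicator that a given edge $z$ lies on the path of $s$. Then $\bar Y=K(s,z)$ if $s$ is a source, and $\bar Y=K(z,s)$ if $s$ is a sink. In both cases, for every $f$,
$$\Big|\sum f\,(Y-\bar Y)\Big|\le n^2D^s(f).$$
\end{enumerate}
\end{lem}
\begin{proof}
(a) Merge the start and the end into one vertex $\rho$. The resulting graph is strongly connected and has equal in- and out-degrees. The walk on its edges therefore has uniform stationary distribution and mean return time $n$. Hence, if there is an edge from $w$ to $w'$, the mean time needed to go from $w'$ to $w$ is at most $n-1$. Every class is reached from $\rho$ by a directed route with at most $n-1$ edges. Going back along this route shows that the mean time to reach $\rho$ is at most $(n-1)^2$.

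(b) Let $s$ be a source. Put $u(x)=K(x,z)$. For a class $w$ let $u(w)$ be the mean of $u$ over the edges leaving $w$, and let $u=0$ at the end vertex. Then $u(x)=\mathbf 1_{x=z}+u(\text{head of }x)$. Summing along the path of $s$ gives
$$Y(\sigma)-u(s)=\sum_{x\ne s\text{ on the path}}\big(u(x)-u(\text{tail of }x)\big)=\sum_w\frac1{d_w}\sum_{x,y}\big(u(x)-u(y)\big).$$
In the last sum $x$ and $y$ leave $w$, the edge $x$ is on the path of $s$, and $y$ is not. (The terms with both edges on the path cancel.) The map $(\sigma,x,y)\mapsto(\sigma^{\{x,y\}},y,x)$ is an involution on such triples, and it reverses the sign of $u(x)-u(y)$. Multiply by $f(\sigma)$, sum over $\sigma$, and pair the terms. Since $0\le u\le n^2$, we obtain $|\sum f\,(Y-u(s))|\le n^2D^s(f)$. Taking $f=1$ gives $\bar Y=u(s)$.

For a sink, reverse all the edges. This preserves crossover pairs. It transposes $K$, because the weight of a walk is the product of $1/d_w$ over its passages through classes, in either direction.
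\end{proof}

Let $\pi$ be a wiring with exactly one cycle $C$. A \emph{repair} of $\pi$ is a switch $\pi^{\{x,y\}}$ with $x$ on $C$ and $y$ off $C$. The repairs are exactly the switches of $\pi$ that lie in $\Omega$. For a class $v$ put
$$R^v(f)=\sum_\pi\ \sum_{\{\sigma,\sigma'\}\text{ repairs of }\pi}|f(\sigma)-f(\sigma')|,$$
where $\pi$ runs over the one-cycle wirings whose cycle visits $v$. The next lemma bounds this sum in terms of crossovers.

\begin{lem}\label{HelperLem}
Let $g:\Omega\to[0,1]$ vanish whenever $v$ is not shared. Suppose that $L\ge1$ and that $|\sum F\,(g-\bar g)|\le L\,D(F)$ for all $F$. Then $\bar g\,R^v(f)\lesssim L\,D(f)$ for all $f$.
\end{lem}
\begin{proof}
Call a one-cycle wiring $\pi$ \emph{exposed} if two different paths visit classes of its cycle $C$. We treat these wirings first.

Let $a=\{x,y\}$ and $a'=\{x',y'\}$ give repairs of $\pi$, with $x,x'$ on $C$, and suppose that $y$ and $y'$ lie on different paths. If $x\ne x'$, then switching $a'$ and then $a$ leads from $\pi^a$ to $\pi^{a'}$ by two crossovers. If $x=x'$, the same is achieved by switching $\{x,y'\}$ and then $\{y,y'\}$. If $y$ and $y'$ lie on the same path and $\pi$ is exposed, we go through a repair into another path. So any two repairs of an exposed wiring are joined by at most four crossovers. A given crossover pair is used at most $n^{O(1)}$ times, since $\pi$ and its repairs are within a bounded number of switches of it. Hence the contribution of the exposed wirings to $R^v(f)$ is $\lesssim D(f)$.

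Now fix a cycle $C$ visiting $v$, and two pairs $a,a'$, each consisting of an edge on $C$ and an edge off $C$ with the same tail. For $\pi$ whose only cycle is $C$, put $\Delta(\pi)=|f(\pi^a)-f(\pi^{a'})|$. Define $F(\pi^a)=\Delta(\pi)$ if $\pi$ is not exposed, and $F=0$ elsewhere on $\Omega$. If $\pi$ is not exposed, no class of $C$ is shared in $\pi^a$. Thus $Fg=0$, and the hypothesis gives
$$\bar g\sum_{\pi\text{ not exposed}}\Delta(\pi)\le L\,D(F).$$
A crossover pair contributing to $D(F)$ has an endpoint $\pi^a$ with $\pi$ not exposed. Its switch takes place at a shared class, and so away from the classes of $C$. It therefore commutes with $a$ and $a'$, and it turns $\pi$ into a wiring $\pi'$ whose only cycle is $C$. The contribution of the pair is at most
$$|f(\pi^a)-f(\pi'^{\,a})|+|f(\pi^{a'})-f(\pi'^{\,a'})|+\mathbf 1_{\pi'\text{ exposed}}\,\Delta(\pi').$$
The first two terms occur in $D(f)$, and the third occurs in the exposed part of $R^v(f)$. When we sum over $C$, $a$ and $a'$, each such term arises at most $n^{O(1)}$ times, for the same reason as before. This proves the lemma.
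\end{proof}

The third lemma compares two choices of a single link. Let $s$ be a source entering the class $v$. For an edge $e$ leaving $v$, let $\Omega_e\subseteq\Omega$ be the set of wirings with the link $s\to e$. Let $Z_e=|\Omega_e|$, and let $f_e$ be the mean of $f$ on $\Omega_e$. Fix $e\ne e'$ with $Z_e,Z_{e'}>0$.

Form a new network by deleting $s$, moving the tails of $e$ and $e'$ to the start, and adding a new sink $\tau$ leaving $v$. We mark the objects of this network with a circle, and put $Z^\circ=|\Omega^\circ|$. Partition $\Omega^\circ$ into $T_e$, $T_{e'}$ and $T_0$, according to whether the path of $\tau$ begins with $e$, with $e'$, or with another source.

For $\omega\in\Omega^\circ$ let $x$ be the predecessor of $\tau$. We define two wirings of the original network by replacing the link $x\to\tau$:
$$A\omega\text{ has the links }s\to e,\ x\to e';\qquad B\omega\text{ has the links }s\to e',\ x\to e.$$
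Then $A$ is a bijection from $T_e\cup T_0$ to $\Omega_e$, and $B$ is a bijection from $T_{e'}\cup T_0$ to $\Omega_{e'}$. For $\omega\in T_e$ the wiring $B\omega$ has exactly one cycle, and this cycle visits $v$. Define $f^\circ(\omega)=f(A\omega)$ on $T_e$, and $f^\circ(\omega)=f(B\omega)$ on $T_{e'}\cup T_0$.

\begin{lem}\label{LinkLem}
For every $f:\Omega\to\mathbb R$,
\begin{enumerate}
\item[(a)] $Z^\circ|f_e-f_{e'}|\lesssim D^\tau(f^\circ)+\sum_{\omega\in T_0}|f(A\omega)-f(B\omega)|$;
\item[(b)] $Z_e|f_e-f_{e'}|\lesssim D(f)+R^v(f)$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) By lemma~\ref{WalkLem}(b), $Z_e/Z^\circ=1-K^\circ(e',\tau)$. Join $\tau$ and $e'$ into a single edge leaving $v$. The resulting network has $Z_e>0$ wirings without cycles. Its random walk, started with the joined edge, uses that edge $1/(1-K^\circ(e',\tau))$ times on average. By lemma~\ref{WalkLem}(a) we get $Z_e\ge Z^\circ/n^2$. Likewise $Z_{e'}\ge Z^\circ/n^2$.

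Let $\mu$ be the mean of $f^\circ$. Apply lemma~\ref{WalkLem}(b) to the sink $\tau$, first with $z=e$ and then with $z=e'$. This gives
$$Z_{e'}|f_{e'}-\mu|\le n^2D^\tau(f^\circ),\qquad
Z_e|f_e-\mu|\le n^2D^\tau(f^\circ)+\sum_{\omega\in T_0}|f(A\omega)-f(B\omega)|,$$
and (a) follows.

(b) We have $Z_e\le Z^\circ$, so it suffices to bound the right side of (a). For $\omega\in T_0$ the pair $\{A\omega,B\omega\}$ is a crossover pair. Next let $\{\omega,\omega'\}$ be a crossover pair in $\Omega^\circ$. If both endpoints lie in $T_e$, then $A$ maps it to a crossover pair in $\Omega$. If neither does, then $B$ maps it to one. If $\omega\in T_e$ and $\omega'\notin T_e$, then $A\omega$ and $B\omega'$ are two repairs of $B\omega$. Each of these four correspondences is injective. So the right side of (a) is at most $3D(f)+R^v(f)$.
\end{proof}

\subsection{Deriving Theorem~\ref{SkeletonThm}}
Let $\gamma$ be a set of links contained in some element of $\Omega$. \emph{Contracting} a link $x\to y$ replaces $x$ and $y$ by a single edge, and a class left without edges is deleted. Contracting all the links of $\gamma$ gives a network whose wirings are those of the original network that contain $\gamma$. We write $\Omega_\gamma$, $D_\gamma$ and $R^v_\gamma$ for the objects of this network. Every term of $D_\gamma$ or $R^v_\gamma$ remains a term of the corresponding sum when links are removed from $\gamma$.

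List the links of $\sigma\in\Omega$ by tracing its paths one after another, in a fixed order of the sources. A proper initial segment of such a list, possibly empty, is a \emph{history}. In the network contracted along a history $\gamma$, each finished path is a single edge, and the path being traced begins with a source $s$ entering some class $v$. When a history is fixed, $Z_e$ and $f_e$ refer to this network and this source.

\begin{prop}\label{MainProp}
If $g:\Omega\to[0,1]$ depends only on the skeleton, then $|\sum f\,(g-\bar g)|\lesssim D(f)$ for every $f$.
\end{prop}
\begin{proof}
The conditional means of $f$ and of $g$ along the list of links are martingales. Orthogonality of their increments gives
\begin{equation}\label{CovEq}
\sum f\,(g-\bar g)=\sum_{\gamma}\ \sum_{\{e,e'\}}\frac{Z_eZ_{e'}}{|\Omega_\gamma|}\,(f_e-f_{e'})(g_e-g_{e'}),
\end{equation}
where $\gamma$ runs over the histories and $\{e,e'\}$ over the pairs of possible next edges.

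Fix $\gamma,e,e'$, and apply the construction preceding lemma~\ref{LinkLem} to the contracted network. Let $W$ be the set of classes visited by the finished paths of $\gamma$. Call the sources of the circled network other than $e,e'$, and their paths, \emph{foreign}. Let $U$ consist of the foreign sources and of the edges of the circled network that enter $W$. Put
$$p=\sum_{z\in U}K^\circ(z,\tau)\le n.$$

\emph{Step 1: the influence of the link is small.} We show that
\begin{equation}\label{InfluenceEq}
|g_e-g_{e'}|\lesssim p.
\end{equation}
Call $\omega\in\Omega^\circ$ \emph{quiet} if the path of $\tau$ contains no edge of $U$ and visits no class that a foreign path visits. By lemma~\ref{WalkLem}(b), the path of $\tau$ contains an edge of $U$ for at most $pZ^\circ$ wirings. Every other wiring that is not quiet is one crossover away from one of these, because a crossover with a foreign path makes the path of $\tau$ begin with a foreign source. So at most $(1+n^2)pZ^\circ$ wirings are not quiet. They include all of $T_0$.

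By lemma~\ref{LinkLem}(a), it remains to show that a pair $\{\omega,\omega'\}$ with both endpoints quiet contributes nothing to $D^\tau(g^\circ)$. Such a crossover takes place between the paths of $e$ and $e'$, so we may suppose that $\omega\in T_e$ and $\omega'\in T_{e'}$. Write these two paths of $\omega$ as concatenations $IJ\tau$ and $I'J'$, where the crossover takes place after $I$ and after $I'$, and $J$ may be empty. In $\omega'$ they become $IJ'$ and $I'J\tau$. The wirings $A\omega$ and $B\omega'$ then differ only in the path of $s$, which is
$$s\,I\,J\,I'\,J'\quad\text{in }A\omega,\qquad s\,I'\,J\,I\,J'\quad\text{in }B\omega'.$$
Every link between $s$ and the first edge of $J'$ is at a class visited by $IJ\tau$ or by $I'J\tau$. Since $\omega$ and $\omega'$ are quiet, these classes are visited neither by a finished path nor by a foreign one. They are therefore private in the full, uncontracted wirings. The two wirings thus differ by a reordering inside a single piece of a path, and they have the same skeleton. Hence $g^\circ(\omega)=g^\circ(\omega')$, which proves \eqref{InfluenceEq}.

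\emph{Step 2: the cost of changing the link.} Suppose that $p>0$. We show that
\begin{equation}\label{CostEq}
p\,Z_e|f_e-f_{e'}|\lesssim D_{\gamma'}(f),
\end{equation}
where $\gamma'$ is either $\gamma$ or $\gamma$ with one link removed.

Choose $z\in U$ with $K^\circ(z,\tau)\ge p/n$, and let $w$ be the class that $z$ enters. Until it reaches $v$, the random walk from $w$ is the same in the circled network as in the network contracted along $\gamma$. So in the latter it reaches $v$ with probability at least $p/n$.

If $z$ is a foreign source, put $\gamma'=\gamma$ and $s'=z$. Otherwise $w\in W$, and we obtain $\gamma'$ by removing from $\gamma$ a link of a finished path at $w$. This splits that path into a source $s'$ entering $w$ and a sink leaving $w$. If $w=v$, the walk from $s'$ is at $v$ immediately. If $w\ne v$, decompose the old walk at its last visit to $w$ before it reaches $v$. By lemma~\ref{WalkLem}(a), the old walk goes from $w$ to $v$ without returning to $w$ with probability at least $p/n^3$. The new sink reduces this probability by a factor of at most $2$.

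In every case the network contracted along $\gamma'$ has a source $s'\ne s$ from which the walk reaches $v$ with probability at least $p/(2n^3)$. So some edge $z'$ entering $v$ has $K(s',z')\ge p/(2n^4)$ in that network. Let $Y$ indicate that $z'$ lies on the path of $s'$. The path of $s$ always visits $v$, so $Y$ vanishes unless $v$ is shared. By lemma~\ref{WalkLem}(b), lemma~\ref{HelperLem} applies to $Y$ with $L=n^2$. It gives
$$p\,R^v_\gamma(f)\le p\,R^v_{\gamma'}(f)\lesssim D_{\gamma'}(f).$$
Together with lemma~\ref{LinkLem}(b) and $D_\gamma\le D_{\gamma'}$, this proves \eqref{CostEq}.

\emph{Step 3: summation.} By \eqref{InfluenceEq}, the terms of \eqref{CovEq} with $p=0$ vanish. By \eqref{InfluenceEq} and \eqref{CostEq}, every other term is $\lesssim D_{\gamma'}(f)$ in absolute value. The history $\gamma$ can be recovered from any wiring in $\Omega_{\gamma'}$, the length of $\gamma$, and the removed link, if there is one. To do so, trace the paths of that wiring, and follow the removed link when its first edge is reached. So a given crossover pair occurs in $D_{\gamma'}(f)$ for at most $n^{O(1)}$ choices of $\gamma,e,e'$. The proposition follows.
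\end{proof}

\begin{proof}[Proof of theorem~\ref{SkeletonThm}]
Regard $g$ as a function on $\Xi$, and let $g^\theta$ be the mean of $g(\cdot,\theta)$. Then
$$\sum F\,(g-\bar g)=\sum_\theta\sum_\sigma F\,(g-g^\theta)+\sum_{\sigma,\theta}(F-\widetilde F)(g^\theta-\bar g).$$
By proposition~\ref{MainProp} and \eqref{LiftEq}, both terms are $\lesssim\widehat D(F)$ in absolute value. So $g$ is $(\epsilon,L)$-controlled for every $\epsilon$, with $L\lesssim1$. By lemma~\ref{AverageLem} its time averages converge to $\bar g$ from every initial state. Hence $\bar g=\mathbb E\,g(X_\infty)$, and the same lemma gives (b).

For (a), let $g$ be the indicator of a set of skeletons. By lemma~\ref{AverageLem} there is $r=(N/\epsilon)^{O(1)}$ such that the expected average of $g$ over $r$ steps is within $\epsilon/2$ of $\bar g$, from every initial state. This applies in particular to the average over the times $t+1,\ldots,t+r$. The number of operators applied up to time $t$ is binomial with parameters $t$ and $1/2$. Replacing $t$ by $t+1$ changes this distribution by at most $t^{-1/2}$ in total variation. Therefore $|\mathbb E\,g(X_t)-\bar g|\le\epsilon/2+rt^{-1/2}$, which is at most $\epsilon$ once $t\ge(2r/\epsilon)^2$.
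\end{proof}

Whether a class is shared can be read from the skeleton. We may therefore apply lemma~\ref{HelperLem} again, now to the indicator of this event, and obtain for every class $v$
\begin{equation}\label{KappaEq}
\kappa(v)\,R^v(f)\lesssim D(f).
\end{equation}

\subsection{Deriving Theorem~\ref{SchemaThm}}
A schema can look inside a private stretch, so theorem~\ref{SkeletonThm} does not apply to it directly. We will show that in a doubled population a schema of non-negligible frequency can only involve classes for which $\kappa$ is non-negligible. Probabilities in this subsection refer to a uniform element of $\Omega$.

\begin{lem}\label{UrnLem}
The following hold in every network.
\begin{enumerate}
\item[(a)] If a source $s$ enters $u$ and $d_u\ge2$, every link $s\to e$ has probability at most $1/(d_u-1)$.
\item[(b)] If there are $q\ge2$ edges from $u$ to another class $u'$, then $\kappa(u')\ge\frac{q-1}{q+1}\kappa(u)$. If these are all the edges leaving $u$, then $\kappa(u')\ge\kappa(u)$.
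\end{enumerate}
\end{lem}
\begin{proof}
Condition on the links at all the classes other than $u$. They form $r$ \emph{entrances}, running from the start to $u$, then $r$ \emph{exits}, running from $u$ to the end, and $d_u-r$ \emph{returns}, running from $u$ to $u$. Here $r$ is the number of paths visiting $u$. A uniform completion without cycles is generated as follows. Match the entrances with the exits uniformly. Then insert the returns in any fixed order, each into a uniformly chosen existing link at $u$. Every completion arises exactly once.

(a) If $e$ begins a return, insert that return last. The probability is $1/(d_u-1)$. If $e$ begins an exit, the probability is
$$\frac1r\prod_{i=r}^{d_u-1}\frac{i-1}{i}=\frac{r-1}{r(d_u-1)}.$$

(b) The second assertion is immediate. For the first, suppose that $r\ge2$, and begin by inserting the returns that start with one of the $q$ edges. We bound the probability that all $q$ edges lie on one path. It is $0$ if two of them begin exits. If exactly one of them does, or none does, it is respectively
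$$\prod_{i=0}^{q-2}\frac{1+i}{r+i}\le\frac1q\qquad\text{or}\qquad\prod_{i=1}^{q-1}\frac{1+i}{r+i}\le\frac2{q+1}.$$
So with probability at least $(q-1)/(q+1)$ the edges meet two paths, and then $u'$ is shared.
\end{proof}

\begin{lem}\label{WordLem}
In the network of a doubled population, let $E$ be the event that the first $j$ visits of the path of a given source are to the classes $v_1,\ldots,v_j$, in this order. Then $\kappa(v_j)\ge\Pr(E)^3$.
\end{lem}
\begin{proof}
Assume that $\Pr(E)>0$. Erasing loops from the word $v_1\ldots v_j$ leaves distinct classes $u_1=v_1,\ldots,u_r=v_j$ such that each pair $u_iu_{i+1}$ occurs consecutively in the word. Let $q_i\ge2$ be the number of edges from $u_i$ to $u_{i+1}$. Let $\mathcal I$ be the set of $i<r$ for which some other edge leaves $u_i$. Since the population is doubled, there are then at least two other edges. For the same reason $\kappa(u_1)=1$. By lemma~\ref{UrnLem}(b),
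$$\kappa(v_j)\ge\prod_{i\in\mathcal I}\frac{q_i-1}{q_i+1}.$$

For $i\in\mathcal I$, consider the first position at which the word is at $u_i$ and one of two things happens: the word continues to $u_{i+1}$, or exactly two of the other edges leaving $u_i$ are still unused. This position exists, is smaller than $j$, and depends only on the word. At that moment all $q_i$ edges to $u_{i+1}$ and at least two other edges are unused.

Condition on the links traced so far, and apply lemma~\ref{UrnLem}(a) to the contracted network. Each next edge has probability at most $1/(q_i+1)$. The number of edges that agree with the word is $q_i$ in the first case and at most $2\le q_i$ in the second. So the path follows the word at this step with probability at most $q_i/(q_i+1)$. Different $i$ give different positions, whence
$$\Pr(E)\le\prod_{i\in\mathcal I}\frac{q_i}{q_i+1}.$$
Finally, $(q/(q+1))^3\le(q-1)/(q+1)$ is equivalent to $q^2-q-1\ge0$, which holds for $q\ge2$.
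\end{proof}

\begin{proof}[Proof of theorem~\ref{SchemaThm}]
Let $h=(\alpha,O_1,\ldots,O_k,x)$ with $k\ge1$, the case $k=0$ being trivial. Let $v_i$ be the class containing $O_i$, and fix a source $s$ with action $\alpha$. For $j\le k$ let $E_j\subseteq\Omega$ be the event that the path of $s$ begins by visiting $v_1,\ldots,v_j$. Let $E_{k+1}=E_k$ if $x=\#$. Otherwise let $E_{k+1}$ also require that the next edge be a sink with a label in $x$. Each $E_{j+1}$ is determined by the first $j$ links of the path.

The event $E_1$ is either empty, in which case this rollout never fits $h$, or all of $\Omega$. In the second case let $J$ be the largest $j\le k$ with $\Pr(E_j)\ge\epsilon$. By lemma~\ref{WordLem}, $\kappa(v_j)\ge\epsilon^3$ for all $j\le J$.

For $f\ge0$ let $f^{(j)}$ be the conditional mean of $f$ given the first $j$ links of the path of $s$. Apply lemma~\ref{LinkLem}(b) after contracting each choice of the first $j-1$ links that is compatible with $E_j$. Different choices involve disjoint sets of wirings. Summing over them and using \eqref{KappaEq}, we obtain for $j\le J$
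$$\sum_{\sigma\in E_j}|f^{(j)}-f^{(j-1)}|\lesssim D(f)+R^{v_j}(f)\lesssim\epsilon^{-3}D(f).$$
Since $E_{J+1}\subseteq E_j$, it follows that
$$\Big|\sum f\,\big(\mathbf 1_{E_{J+1}}-\Pr(E_{J+1})\big)\Big|=\Big|\sum_{\sigma\in E_{J+1}}(f^{(J)}-f^{(0)})\Big|\le L_0\,D(f),\qquad L_0\lesssim\epsilon^{-3}.$$
Put $E=E_{k+1}$. Either $E=E_{J+1}$, or $E\subseteq E_{J+1}$ and $\Pr(E_{J+1})<\epsilon$. As $f\ge0$, in both cases
\begin{equation}\label{SchemaEq}
\Big|\sum f\,\big(\mathbf 1_E-\Pr(E)\big)\Big|\le\epsilon\sum f+L_0\,D(f).
\end{equation}

Let $g(\sigma,\theta)$ indicate that the rollout of $s$ fits $h$. A uniform $\theta$ assigns the states of each class to distinct positions uniformly without replacement. So $\widetilde g=c_h\mathbf 1_E$ for a constant $c_h\in[0,1]$. Write
$$\sum F\,(g-\bar g)=\sum_{\sigma,\theta}(F-\widetilde F)(g-\widetilde g)+\sum_\theta\sum_\sigma F\,(\widetilde g-\bar g).$$
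By \eqref{LiftEq} and \eqref{SchemaEq}, $g$ is $(\epsilon,L)$-controlled with $L\lesssim\epsilon^{-3}$. The fraction of rollouts fitting $h$ is an average of such functions and of zero functions, so it is $(\epsilon,L)$-controlled too. As this holds for every $\epsilon$, lemma~\ref{AverageLem} identifies its mean with $\Phi(P,h,\infty)$.

Only schemata with $k\le N$ can be fitted, and $|\mathcal C|\le2^N$, so there are $2^{O(N^2)}$ schemata to consider. Lemma~\ref{AverageLem}, with $\epsilon/2$ in place of $\epsilon$, and a union bound complete the proof.
\end{proof}

\subsection{Deriving Proposition~\ref{SharpProp}}
Suppose that $\kappa_*=\min_v\kappa(v)>0$. Summing lemma~\ref{LinkLem}(b) over all histories and using \eqref{KappaEq} gives
$$\sum|f-\bar f|\lesssim D(f)+\sum_vR^v(f)\lesssim D(f)/\kappa_*.$$
In particular the chain on $\Xi$ is then irreducible. Moreover, proposition~\ref{MainProp} then holds for every $g:\Omega\to[0,1]$ with an extra factor $1/\kappa_*$. The proof of theorem~\ref{SkeletonThm} therefore bounds the mixing time by $(N/\kappa_*)^{O(1)}$. For $P_m$, applying lemma~\ref{UrnLem}(b) along the rollouts of $P$ gives $\kappa_*\ge\lambda^{-\ell}$. This proves the upper bound in (b).

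The lower bounds use the following observation. Let $E$ be a nonempty event determined by the links at one class, and suppose that, given $E$, this class is shared with probability at most $\delta$. The chain can leave $E$ only from a state in which the class is shared. A union bound for the stationary chain shows that
\begin{equation}\label{TrapEq}
\text{from some initial state in $E$, the chain stays in $E$ for $t$ steps with probability at least $1-t\delta$.}
\end{equation}
In both examples the cover is the partition into classes $1,\ldots,H$. Every class is shared in the population from which the network is built, so the chain is irreducible.

For (a), take the network of the two rollouts
$$(\alpha,1,2,\ldots,H-1,H,H-1,\ldots,1,f_1),\qquad(\beta,H,H,H-1,\ldots,1,f_2).$$
Choose the links at the classes $H,H-1,\ldots,1$ in turn, never closing a cycle. At class $j$ there are two entrances: the edge coming from below (the source $\alpha$ when $j=1$) and the piece coming from the source $\beta$. There are two exits, and there is one return, which begins with the edge to $j+1$ (or is the loop, when $j=H$). So there are always four choices, and under the uniform distribution they are made uniformly.

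The class $H$ is shared exactly when, at every $j<H$, the return follows the entrance from below. This has probability $2^{1-H}$, whatever the links at $H$. Let $E$ be the event that the loop at $H$ follows the source $\beta$, so that $\Pr(E)=1/2$. The fraction of rollouts fitting $h=(\beta,H,H,\#)$ is $\frac12\mathbf 1_E$, and so its limit is $1/4$. The initial population supplied by \eqref{TrapEq} with $t=2^{H-2}$ proves (a).

For (b), let $H=\ell/2$ and let $P$ consist of the rollout $(\alpha,1,2,\ldots,H,H,\ldots,2,1,f)$. In the network of $P_m$, again choose the links from the top down. At each class there are $m$ entrances from below, $m$ exits and $m$ returns, so the successive choices are uniform. The $m$ passages from an entrance to an exit formed at class $j$ are the returns at class $j-1$, or the rollouts if $j=1$.

By the insertion procedure in the proof of lemma~\ref{UrnLem}, two given returns land in different passages with probability $(m-1)/(m+1)=1/\lambda$. Hence, whatever the links at $H$, two given passages through $H$ end up in different rollouts with probability $\lambda^{1-H}$. So $H$ is shared with conditional probability at most $\delta=m\lambda^{1-H}$. Let $E$ be the event that some rollout has three consecutive states of class $H$. Both $E$ and its complement are nonempty, and \eqref{TrapEq} applies to each. For $t\le1/(8\delta)$ we obtain two initial populations from which the probabilities of $E$ at time $t$ differ by at least $3/4$. The mixing time is therefore at least $1/(8\delta)$. \qed

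\section{Conclusions}
For every population of rollouts and every set cover, non-homologous recombination brings the skeleton to equilibrium in polynomial time. Only the order of the states inside stretches that no other rollout touches can be slow. After a single duplication of the sample, this remaining memory is also invisible to Holland-Poli schemata, up to any inverse polynomial error. The limits in time computed in \cite{MRC,MH} therefore describe runs of polynomial length, even when the chain itself needs exponential time to mix. The exponents produced by our proofs are large, and the best possible ones remain to be found.

\end{document}
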